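# The Least Rank of a Polymatroid with Few Disjoint Bases

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $f$ be a polymatroid of rank $r$, and let $m^*$ be its largest number of disjoint bases (spanning sets). Călinescu, Chekuri and Vondrák introduced an upper bound $k^*$ on $m^*$ and proved that $m^*\ge(1-o(1))k^*/\ln r$. We determine the best possible denominator up to an additive constant. For $r\ge3$ we prove $m^*\ge\lfloor k^*/(\ln r-\ln\ln r+O(1))\rfloor$, and we find this many bases in randomized polynomial time. For every large $r$ we construct polymatroids with $m^*<k^*/(\ln r-\ln\ln r-5)$.

Both statements follow from estimates on the least rank of a polymatroid with $k^*\ge k$ and $m^*<m$, where $k\ge m$. This rank is $\Theta\big(\frac km(\frac m{m-1})^k\big)$ when $m\ge\max\{3,\ln\ln(3k/m)\}$. The same formula is correct to within a factor $O(\ln^2(3k/m))$ for every $m\ge3$. The packing theorem is new even for set systems, where it improves the known bounds for panchromatic colorings with three or more colors.

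## 1 Introduction

Let $f:2^N\to\mathcal Z^+$ be a *polymatroid*, that is, a monotone, submodular, integer-valued function with $f(\emptyset)=0$. Its *rank* is $r=f(N)$, which we assume is positive. A *base* is any set $S$ with $f(S)=r$, and $m^*$ is the largest number of pairwise disjoint bases. Write $f_A(S)=f(A\cup S)-f(A)$. Călinescu, Chekuri and Vondrák [3] observed that $m^*$ is at most

$$k^*=\max\Big\{k\in\mathcal Z^+:\ \sum_{v\in N}f_A(v)\ge k\,f_A(N)\ \text{ for all }A\subseteq N\Big\}.$$

Equality holds for matroids, by a theorem of Edmonds [7]. For general polymatroids, the algorithm of [3] cuts a random permutation into equal blocks and obtains about $k^*/(\ln r+\ln\ln r)$ bases. Examples from domatic partitions [10] show that the leading term $\ln r$ is needed. We show exactly how much room is left, up to an additive constant.

**Theorem 1.1** *There is an absolute constant $C$ such that every polymatroid of rank $r\ge3$ satisfies*

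$$m^*\ge\Big\lfloor\frac{k^*}{\ln r-\ln\ln r+C}\Big\rfloor .$$

*Given a value oracle, a randomized polynomial time algorithm finds this many disjoint bases with high probability. Conversely, for every sufficiently large $r$ there are polymatroids of rank $r$, with arbitrarily large $k^*$, for which $m^*<k^*/(\ln r-\ln\ln r-5)$.*

Theorem 1.1 comes from a finer question. For integers $k\ge m\ge2$, let $R(k,m)$ be the least rank of a polymatroid with $k^*\ge k$ and $m^*<m$. A footnote of [3] touches on the case $m=2$: the non-2-colorable hypergraphs of Erdős [8] give $R(k,2)=O(k^22^k)$. Throughout the paper we put

$$\ell=k/m,\qquad \theta=\min\{2,\,12/m\}.$$

**Theorem 1.2** *There is an absolute constant $c>0$ with the following property. Let $k\ge m\ge2$, and let $f$ be a polymatroid of rank $r$ with $k^*\ge k$. Then $f$ has $m$ disjoint bases in each of these cases:*

*(a) $m\ge3$ and $\displaystyle r\le\frac{c\,\ell}{(\ln3\ell)^{\theta}}\Big(\frac m{m-1}\Big)^k$;*

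*(b) $m=2$ and $r\le\frac14\sqrt{k/\ln k}\;2^k$.*

*Given a value oracle, the bases can be found in randomized polynomial time with high probability.*

**Theorem 1.3** *For all $k\ge m\ge2$ there is an explicit polymatroid with $k^*\ge k$, $m^*<m$ and rank at most $9\ell\,(\frac m{m-1})^k$.*

If $m\ge\ln\ln3\ell$, then $(\ln3\ell)^\theta\le e^{12}$. Hence

$$R(k,m)=\Theta\Big(\frac km\Big(\frac m{m-1}\Big)^k\Big)\qquad\text{for } m\ge\max\{3,\ln\ln3\ell\},$$

with absolute constants. Since $\ell$ is of order $\ln r$ at the threshold, this leaves out only $m=O(\ln\ln\ln r)$. For the remaining $m\ge3$ the two bounds differ by a factor $O(\ln^2 3\ell)$. For $m=2$ a polynomial gap remains, although Theorem 1.3 improves the bound $O(k^22^k)$ to $O(k2^k)$.

Section 2 proves the packing results, Section 3 applies them, and Section 4 gives the construction. We first outline the method and the earlier work it draws on.

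A random $1/m$ fraction of $N$ falls short of full rank by at most $r(1-1/m)^k$ in expectation. The analysis in [3] needs this shortfall to be less than 1. We allow it to be of order $\ell$, and let each class complete itself with elements of the next class. The loss to the next class is no larger than that class's own random fluctuations. A change of measure makes this precise, so we never have to track the damage. The last class has no successor. It is completed with elements that a finished class can spare, and this is the only step that costs logarithmic factors.

Greedy coloring along a random order is an established method for hypergraphs. It was used by Pluhár [12], by Cherkashin and Kozik [6], and by Akhmejanova and Balogh [1], whose algorithm also lets each color borrow from the next interval. Those analyses count chains of edges, which a general polymatroid does not have. Part (b) of Theorem 1.2 extends the bound of Radhakrishnan and Srinivasan [13] to polymatroids, using the algorithm of [6]. It gives nothing new for hypergraphs.

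The expression $\ln r-\ln\ln r+\Theta(1)$ appears in Slavík's analysis of greedy set cover [14]. His result concerns one cover, whereas we need many disjoint ones. Later work on packing polymatroid bases has treated the online problem [4] and the bound $m^*\ge\lfloor k^*/\max_vf(v)\rfloor$ of [2]. Neither improves the dependence on the rank.

## 2 Proof of Theorem 1.2

Fix $f$ with $k^*\ge k$. Let $d(S)=r-f(S)$, and let $U(S)=\{v:f_S(v)>0\}$ be the set of elements that $S$ does not span. We use three facts.

- **(F1)** $U(S)$ is disjoint from $S$, shrinks as $S$ grows, and is empty exactly when $S$ is a base.
- **(F2)** If $X\cap U(S)=\emptyset$ and $S'\supseteq S$, then $f(S'\cup X)=f(S')$ and $U(S'\cup X)=U(S')$.
- **(F3)** If $S$ is not a base, then $|U(S)|\ge k$.

The first two follow from submodularity. The third holds because $f_S(v)\le d(S)$ for each $v$, while $\sum_vf_S(v)\ge k\,d(S)$.

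Let $N_w$ denote a random set containing each element independently with probability $w$. The first inequality below is the independent-sampling form of the estimate in [3].

**Lemma 2.1** *For $0\le w<1$ we have $E[d(N_w)]\le r(1-w)^k$. If also $w\ge1/k$, then $E|U(N_w)|\le ek\,r(1-w)^k$.*

*Proof.* Let the elements arrive at independent exponential times of mean 1. The set $A_\tau$ of elements present at time $\tau$ is distributed as $N_w$, where $1-w=e^{-\tau}$. Put $D(\tau)=E[d(A_\tau)]$ and $G(\tau)=E\sum_vf_{A_\tau}(v)$. Then $-D'=G\ge kD$, so $D(\tau)\le re^{-k\tau}$.

By submodularity $G$ is non-increasing. If $w\ge1/k$, then $\tau\ge1/k$, and integrality of $f$ gives

$$E|U(A_\tau)|\le G(\tau)\le k\int_{\tau-1/k}^{\tau}G\le kD(\tau-1/k)\le ek\,re^{-k\tau}.\qquad\square$$

Our second tool is a standard second-moment bound.

**Lemma 2.2** *Let $Z=(Z_v)_{v\in N}$ and $Z'=(Z'_v)_{v\in N}$ each have independent coordinates taking finitely many values. Suppose the law of $Z_v$ arises from that of $Z'_v$ by moving probability $\epsilon_v$ from one value to another. Whenever $\epsilon_v>0$, suppose that $Z'_v$ takes each of these two values with probability at least $1/(2m)$. Then for every set $\mathcal E$ of outcomes,*

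$$Pr[Z\in\mathcal E]\le\exp\Big(2m\sum_v\epsilon_v^2\Big)\sqrt{Pr[Z'\in\mathcal E]}.$$

*Proof.* If the two values have probabilities $p$ and $p'$, the likelihood ratio of coordinate $v$ has second moment $1+\epsilon_v^2(1/p+1/p')\le\exp(4m\epsilon_v^2)$ under $Z'$. Multiply over $v$ and apply Cauchy–Schwarz. $\square$

We will apply this lemma conditionally and then average. Averaging preserves the bound because the square root is concave.

**Parameters.** We now prove part (a). Let $K$ be a large absolute integer constant, chosen at the end. We may assume that $\ell$ is large in terms of $K$. Indeed, $(\frac m{m-1})^k\le4^\ell$, so for bounded $\ell$ and small $c$ the hypothesis forces $r<1$. All $o(1)$ terms below are for $\ell\to\infty$ and are uniform in $m$. Set

$$s=\lceil3\ln\ell\rceil,\qquad\delta=\frac{1-1/m}{k},\qquad t=\frac1m-(2K+\theta\ln s)\delta,\qquad x=t+(K+2\ln s)\delta.$$

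Since $\delta\le1/(m\ell)$, we have

$$t,\,x=\frac{1+o(1)}m,\qquad s\delta=\frac{o(1)}m,\qquad Km\delta=o(1),\qquad k\ell\delta^2\le\frac1m.\tag{1}$$

For small enough $c$, the hypothesis gives $r(1-1/m)^k\le e^{-2K}s^{-\theta}\ell$. Also $1-(1/m+y\delta)=(1-1/m)(1-y/k)$ for every real $y$. Therefore

$$r(1-t-z\delta)^k\le\ell e^{-z}\qquad\text{whenever } z\ge0 \text{ and } t+z\delta\le1.\tag{2}$$

Divide the $m$ classes to be built into three groups, each of size $\lfloor m/3\rfloor$ or $\lceil m/3\rceil$. To a group of size $h$ assign the length

$$\gamma=ht+\big(2Kh+2\min\{h,2\}\ln s\big)\delta=h/m+o(1).$$

The three values of $\min\{h,2\}$ add up to $\min\{m,6\}=m\theta/2$. Hence the three lengths add up to 1. Since $m\ge3$, each group satisfies

$$(h-1)/m\le1/3,\qquad(h+1)/m\le3/4.\tag{3}$$

Within a group, put $w_1=w_h=x$, and put $w_j=t$ for $1<j<h$. Then

$$w_1+\dots+w_h+Kh\delta\le\gamma.\tag{4}$$

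**The algorithm.** Give each element $v$ an independent uniform label $u_v$ on a circle of length 1. Cut the circle into three consecutive arcs with the lengths just defined. We describe the work of one group. Labels are measured from the start of its arc, so they lie in $(0,1]$ and the arc is $(0,\gamma]$.

Start with $a_0=0$ and $B_0=\emptyset$. In step $j=1,\dots,h$, write

$$S_j(w)=\{v:a_{j-1}<u_v\le a_{j-1}+w\}\setminus B_{j-1}.$$

For $j<h$, the step proceeds as follows.

1. Scan the elements outside $B_{j-1}$ with labels above $a_{j-1}$, in increasing order of label. Keep an element if it increases the value of the set kept so far. Let $B_j$ be the set of kept elements.
2. Let $\xi_j$ be the least integer $\xi\ge0$ such that $\xi_1+\dots+\xi_{j-1}+\xi\le Kh$ and
$$\big|U\big(S_j(w_j+(\xi+z)\delta)\big)\big|\le k\ell e^{-z/2}\qquad\text{for } z=0,1,\dots,s.\tag{5}$$
If there is no such integer, abort.
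3. Put $a_j=a_{j-1}+w_j+\xi_j\delta$ and form the class $T_j=S_j(a_j-a_{j-1})\cup B_j$.

Step $h$ simply puts $T_h=S_h(x)$ and $a_h=a_{h-1}+x$.

Suppose the group does not abort, and let $j<h$. Since $\ell e^{-s/2}<1$, condition (5) with $z=s$ and (F3) show that $B_j$ is a base whose labels are at most $a_j+s\delta$. By (1) and (4), we have $a_j+s\delta\le a_{j+1}$ and $a_h\le\gamma$. Thus $T_1,\dots,T_h$ are disjoint and lie in the arc. All but possibly $T_h$ are bases, and $T_1$ contains every element with label at most $x$.

It remains to repair $S=T_h$. Let $P$ be the set of elements with labels in $(\gamma,\gamma+x]$. This set lies in the first class of the next arc. Let $M\subseteq P$ be the set of elements with labels in $(\gamma,\gamma+s\delta]$. Define

$$Y=M\cap U(S),\qquad X=Y\setminus U(P\setminus Y).\tag{6}$$

Compute $X$ for all three arcs, and then move each $X$ into the corresponding class $T_h$.

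The class that gives up $X$ retains $P\setminus Y$, which spans $X$. By (F2), giving up $X$ does not change its value, even if that class also receives elements. So the algorithm produces $m$ disjoint bases provided that no group aborts and $S\cup X$ is a base for each arc.

**Comparing a class with a fresh sample.** Suppose that a step $j<h$ has been completed. Let

$$V=\{v:u_v>a_j\}\setminus B_j.$$

For $v\in V$, let $b_v$ be the least $b\ge a_j$ such that $\{e\in B_j:u_e\le b\}$ spans $v$. For $j=0$, put $V=N$ and $b_v=0$. The *record* after step $j$ consists of $a_j$, $B_j$, $V$ and the labels of all elements outside $V$. It determines the numbers $b_v$.

**Lemma 2.3** *Given the record, the labels of the elements $v\in V$ are independent, and $u_v$ is uniform on $(b_v,1]$. Moreover,*

$$0\le b_v-a_j\le s\delta,\qquad\sum_{v\in V}(b_v-a_j)^2\le11/m.$$

*Proof.* The case $j=0$ is trivial, so let $j\ge1$. We ignore ties between labels. An element $v\in V$ is not in $B_{j-1}$, whose labels are at most $a_j$. If $u_v<b_v$, the scan in step $j$ would have kept $v$. Hence $u_v>b_v$.

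Conversely, change the labels in $V$ arbitrarily, subject to $u_v>b_v$. The steps before $j$ are unaffected, because their outcomes depend only on the elements with labels at most $a_j$. The scan in step $j$ still rejects every element of $V$, so $B_j$ is unchanged. By (F2),

$$U(S_j(w))=U(B_j\cap S_j(w))\quad\text{for every }w,$$

so $\xi_j$ is unchanged too. Thus the labels on $V$ that are consistent with the record form exactly the box $\prod_{v\in V}(b_v,1]$. This proves the first claim.

We have $b_v\le a_j+s\delta$ because $B_j$ is complete by then. By (5), at most $k\ell e^{-z/2}$ elements have $b_v-a_j>z\delta$. Using (1),

$$\sum_{v\in V}(b_v-a_j)^2\le\delta^2\sum_{z\ge0}(2z+1)\,k\ell e^{-z/2}\le11k\ell\delta^2\le11/m.\qquad\square$$

Call $(S',P',M')$ a *standard triple* if $M'\subseteq P'$ and each element independently lies in $S'$, in $M'$, in $P'\setminus M'$, or in none of them, with probabilities $x$, $s\delta$, $x-s\delta$ and $1-2x$.

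**Lemma 2.4** *(i) Let $1\le j\le h$ and fix $w$ with $t\le w\le w_j+(Kh+s)\delta$. For every family $\mathcal E$ of sets,*

$$Pr[\text{step }j\text{ is reached and }S_j(w)\in\mathcal E]\le e^{88}\sqrt{Pr[N_w\in\mathcal E]}.$$

*(ii) For every family $\mathcal E$ of triples and a standard triple $(S',P',M')$,*

$$Pr[\text{step }h\text{ is reached and }(T_h,P,M)\in\mathcal E]\le e^{88}\sqrt{Pr[(S',P',M')\in\mathcal E]}.$$

*Proof.* (i) We compare $S_j(w)$ with $S'=\{v:u_v>1-w\}$, whose unconditional law is that of $N_w$. Condition on the record after step $j-1$, and put $\zeta_v=b_v-a_{j-1}$. Since $a_{j-1}+w_j\le\gamma$, (1) and (3) give

$$a_{j-1}+s\delta\le1/2,\qquad a_{j-1}+s\delta+w\le\gamma+o(1)\le5/6.$$

So elements outside $V$ lie in neither set. By Lemma 2.3, the elements of $V$ behave independently, with

$$Pr[v\in S_j(w)]=\frac{w-\zeta_v}{1-b_v},\qquad Pr[v\in S']=\frac{w}{1-b_v}.$$

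The second probability is at least $w\ge1/(2m)$. Its complement is at least $1-b_v-w\ge1/6\ge1/(2m)$. Lemma 2.2 therefore applies with $\epsilon_v\le2\zeta_v$, and $2m\sum_v\epsilon_v^2\le88$. Averaging over the record proves (i).

(ii) Let $S'$, $P'$ and $M'$ consist of the elements with labels in $(1-2x,1-x]$, $(1-x,1]$ and $(1-s\delta,1]$, respectively. Unconditionally, this is a standard triple. Condition on the record after step $h-1$, and put $\zeta_v=b_v-a_{h-1}$. Now

$$a_{h-1}+s\delta\le\min\{\gamma,1/2\},\qquad a_{h-1}+s\delta+2x\le(h+1)/m+o(1)\le5/6.$$

So elements outside $V$ lie in none of the six sets. An element $v\in V$ is as likely to lie in $M$ as in $M'$, and as likely to lie in $P\setminus M$ as in $P'\setminus M'$. It lies in $T_h$ with probability $(x-\zeta_v)/(1-b_v)$ and in $S'$ with probability $x/(1-b_v)$. It avoids $S'\cup P'$ with probability at least $1/6$. Lemma 2.2 applies as before. $\square$

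**Lemma 2.5** *A given group aborts with probability at most $20e^{88}/K$.*

*Proof.* Extend the definition of $\xi_j$ for $j<h$ as follows. If the group aborts in step $j$, put $\xi_j=Kh+1-(\xi_1+\dots+\xi_{j-1})$. If step $j$ is not reached, put $\xi_j=0$. The group aborts exactly when $\sum_j\xi_j>Kh$.

Fix an integer $0\le\xi\le Kh$. If $\xi_j>\xi$, then step $j$ is reached and (5) fails for this $\xi$ and some $z$. For $w=w_j+(\xi+z)\delta$, Lemma 2.1 and (2) give $E|U(N_w)|\le ek\ell e^{-\xi-z}$. By Markov's inequality and Lemma 2.4(i),

$$Pr[\xi_j>\xi]\le\sum_{z=0}^{s}e^{88}\sqrt{e^{1-\xi-z/2}}.$$

Summing over $\xi$ gives $E[\xi_j]\le20e^{88}$. Now apply Markov's inequality to $\sum_j\xi_j$. $\square$

**The repair step.** In (6), the set $P\setminus Y$ refuses to give up the elements it does not span. These depend on $S$, and they could be precisely the elements that $S$ needs. We exclude this by changing measure twice, once from each side.

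**Lemma 2.6** *Let $(S,P,M)$ be a standard triple, define $X$ by (6), and put $\eta=e^{1-K}$. Then*

$$Pr[S\cup X\text{ is not a base}]\le\eta+e^8\sqrt{\eta+e^8\sqrt\eta}.$$

*Proof.* Let $\Lambda=k\ell/s^2$. By Lemma 2.1, (2) and Markov's inequality,

$$Pr\big[|U(N_x)|>\Lambda\big]\le\eta,\qquad Pr[N_{x+s\delta}\text{ is not a base}]\le\eta.\tag{7}$$

Below we change the law of at most $\Lambda$ elements, each by $s\delta/(1-x)\le2s\delta$. By (1), the exponent in Lemma 2.2 is then at most $8m\Lambda s^2\delta^2\le8$. The two values involved will have reference probabilities at least $x$ and at least $1-2x-s\delta$. Both quantities are at least $1/(2m)$.

Put $Q=P\setminus Y$. Failure means that $S\cup(Y\setminus U(Q))$ is not a base, which is a condition on $(S,Q,Y)$.

Consider a second experiment with three disjoint sets $S,Q',G$. Each element independently lies in them with probabilities $x$, $x$ and $s\delta$. Put $Y'=G\cap U(S)$.

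Condition on $S$ in both experiments. An element outside $S\cup U(S)$ is in neither $Y$ nor $Y'$. It is in $Q$, or in $Q'$, with the same probability $x/(1-x)$. An element of $U(S)$ has the following probabilities, each to be divided by $1-x$:

| | in $Q$ or $Q'$ | in $Y$ or $Y'$ | in neither |
|---|---|---|---|
| first experiment | $x-s\delta$ | $s\delta$ | $1-2x$ |
| second experiment | $x$ | $s\delta$ | $1-2x-s\delta$ |

Apply Lemma 2.2 when $|U(S)|\le\Lambda$, and use (7) otherwise. The failure probability is at most $\eta+e^8\sqrt p$, where

$$p=Pr\big[S\cup(Y'\setminus U(Q'))\text{ is not a base}\big]=Pr\big[S\cup(G\setminus U(Q'))\text{ is not a base}\big].$$

The last equality holds by (F2), since $S$ spans $G\setminus Y'$.

To bound $p$, condition on $Q'$ instead. Each element outside $Q'$ lies in $S\cup G$ independently with probability $(x+s\delta)/(1-x)$. The same holds for $S\cup(G\setminus U(Q'))$, except that the probability drops to $x/(1-x)$ on $U(Q')$. Unconditionally, $Q'$ is distributed as $N_x$ and $S\cup G$ as $N_{x+s\delta}$. So Lemma 2.2 and (7) give $p\le\eta+e^8\sqrt\eta$. $\square$

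By Lemmas 2.4(ii), 2.5 and 2.6, the algorithm fails with probability at most

$$3\Big(\frac{20e^{88}}K+e^{88}\Big(\eta+e^8\sqrt{\eta+e^8\sqrt\eta}\Big)^{1/2}\Big).$$

This is below $1/2$ for a large enough absolute constant $K$. Since $m\le k\le|N|$, the algorithm makes polynomially many oracle calls, and it needs the labels only to $O(\log|N|)$ bits. Its output can be checked with the oracle, so repetition gives high probability. This proves part (a).

**Two bases.** We turn to part (b). Put $\rho=r2^{-k}$ and $\omega=(\ln k)/(2k)$, and give the elements independent uniform labels in $[0,1]$. Build one base greedily in increasing order of label, and a second base greedily from all of $N$ in decreasing order. We show that they are disjoint with probability at least $1/4$.

By Lemma 2.1, the elements with labels at most $1/2+\omega$ fail to form a base with probability at most $r(1/2-\omega)^k\le\rho/k$. The same holds for the elements with labels at least $1/2-\omega$. Outside these two events, every element common to the two bases has its label within $\omega$ of $1/2$. The expected number of such common elements is at most $\int_{1/2-\omega}^{1/2+\omega}\Phi(p)\,dp$, where

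$$\Phi(p)=\sum_vE\big[f_{S-v}(v)\,f_{T-v}(v)\big],\qquad S=N_p,\quad T=N\setminus S.$$

To bound $\Phi(p)$, we interpolate between complementary sets and independent sets. For $0\le\beta_v\le p(1-p)$, independently put $v$ in both of $S$ and $T$, in neither, in $S$ only, or in $T$ only. Use the probabilities $\beta_v$, $\beta_v$, $p-\beta_v$ and $1-p-\beta_v$, respectively. Then $H=E[d(S)d(T)]$ is affine in each $\beta_v$, and

$$\frac{\partial H}{\partial\beta_v}=E\big[f_{S-v}(v)f_{T-v}(v)\big].$$

For $u\ne v$, write $S_0$ and $T_0$ for $S$ and $T$ with $u$ and $v$ removed. By submodularity,

$$\frac{\partial^2H}{\partial\beta_u\partial\beta_v}=E\big[(f_{S_0}(v)-f_{S_0+u}(v))(f_{T_0}(v)-f_{T_0+u}(v))\big]\ge0.$$

Hence $H$ is convex along the diagonal $\beta_v=\beta$. At $\beta=0$ it is non-negative and has slope $\Phi(p)$. At $\beta=p(1-p)$ the two sets are independent, so Lemma 2.1 gives $H\le r^2(p(1-p))^k$ there. It follows that

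$$\Phi(p)\le r^2(p(1-p))^{k-1}\le4\rho^2.$$

The failure probability is therefore at most

$$\frac{2\rho}k+8\omega\rho^2\le\frac1{2\sqrt{k\ln k}}+\frac14<\frac34.$$

Repetition again gives high probability, and Theorem 1.2 is proved.

**The packing bound of Theorem 1.1.** Let $L=\ln r-\ln\ln r+C$, $k=k^*$ and $m=\lfloor k/L\rfloor$. If $m\le1$, the set $N$ suffices. Otherwise $\ell\ge L\ge C$. Since $L\ge\frac12\ln r$,

$$\ell e^\ell\ge Le^L\ge e^Cr/2.$$

Suppose $m\ge3$. We have $(\frac m{m-1})^k\ge e^{\ell+\ell/(2m)}$. For large $C$ we also have $e^{\ell/2}\ge(\ln3\ell)^{12}$, and hence $e^{\ell/(2m)}\ge(\ln3\ell)^\theta$. So the bound in Theorem 1.2(a) is at least $c\ell e^\ell$. If $m=2$, the bound in Theorem 1.2(b) is at least $4^\ell/4\ge\ell e^\ell/4$. In both cases the bound exceeds $r$ once $C$ is large.

The algorithm need not know $k^*$. It tries every $k\le|N|$ and returns the largest packing that it has verified.

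## 3 Applications

### 3.1 Set Covers and Domatic Partitions

Consider a set system on $n\ge3$ points in which every point lies in at least $k$ sets. Its coverage function has rank $n$. It satisfies $k^*\ge k$, because each uncovered point contributes to at least $k$ marginal values. Theorem 1.1 therefore finds $\lfloor k/(\ln n-\ln\ln n+C)\rfloor$ disjoint set covers.

Taking the sets to be closed neighborhoods, a graph with $n\ge3$ vertices and minimum degree $d_{\min}$ has at least

$$\Big\lfloor\frac{d_{\min}+1}{\ln n-\ln\ln n+C}\Big\rfloor$$

disjoint dominating sets. This sharpens the bound $(1-o(1))(d_{\min}+1)/\ln n$ of Feige, Halldórsson, Kortsarz and Srinivasan [10].

### 3.2 Panchromatic Colorings

A coloring of the vertices of a hypergraph is *panchromatic* if every edge receives every color. Kostochka [11] asked for the least number $p(k,m)$ of edges in a $k$-uniform hypergraph with no panchromatic $m$-coloring. Let $f(S)$ count the edges that meet $S$. Then $k^*\ge k$, and $m$ disjoint bases give a panchromatic coloring. Thus $p(k,m)\ge R(k,m)$, and Theorem 1.2(a) yields

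$$p(k,m)\ge\frac{c\,k}{m\,(\ln(3k/m))^{\theta}}\Big(\frac m{m-1}\Big)^k\qquad\text{for all }k\ge m\ge3.$$

Akhmejanova and Balogh [1] proved

$$p(k,m)\ge\frac1{20m^2}\Big(\frac k{\ln k}\Big)^{1-1/m}\Big(\frac m{m-1}\Big)^k\qquad\text{for }m\le\Big(\frac{k}{100\ln k}\Big)^{1/3}.$$

The ratio of our bound to theirs tends to infinity with $k$, uniformly over $m\ge3$ in their range. For three colors, the factor $(k/\ln k)^{2/3}$ becomes $k/\ln^2k$.

For $\sqrt k\le m=O(k/\ln k)$, Cherkashin [5] proved $p(k,m)=\Omega(\frac mke^{k/m})$. In this range we obtain $\Omega(\frac kme^{k/m})$.

## 4 Polymatroids of Small Rank with Few Disjoint Bases

We prove Theorem 1.3 with a polymatroid whose value depends only on cardinality. Its bases will be too large for $m$ of them to fit in the ground set. Its marginal values will be just large enough to ensure $k^*\ge k$. The recurrence below is of the kind used by Slavík [14], and the size of the ground set is chosen as in Erdős's construction [8].

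Put $b=\lceil4\ell^2\rceil$ and $n=mb-1$. Note that

$$(m-1)b\ge2m\ell^2\ge2k.\tag{8}$$

For $0\le i<b$ let $q_i=k/(n-i-k)$, which is positive by (8). Set $D(i)=0$ for $i\ge b$. For $i=b-1,\dots,0$, define

$$g_i=\lfloor q_iD(i+1)\rfloor+1,\qquad D(i)=D(i+1)+g_i.$$

On a ground set of $n$ elements, let

$$f(S)=D(0)-D(|S|).$$

**The function is a polymatroid.** The increments $g_i$ are positive integers, so it suffices to show that they do not increase. For $i\le b-2$ we have $D(i+1)\ge(1+q_{i+1})D(i+2)$. Also,

$$\frac{q_i(1+q_{i+1})}{q_{i+1}}=\frac{n-i-1}{n-i-k}\ge1.$$

Hence $q_iD(i+1)\ge q_{i+1}D(i+2)$, which gives $g_i\ge g_{i+1}$.

**The values of $m^*$ and $k^*$.** The bases are the sets of size at least $b$. Since $n<mb$, we have $m^*<m$.

Now let $|A|=i<b$. The inequality $g_i>q_iD(i+1)$ rearranges to $(n-i)g_i>kD(i)$. This says that $\sum_vf_A(v)>kf_A(N)$. For $|A|\ge b$ both sides vanish. Thus $k^*\ge k$.

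**The rank.** We have $D(i)\le(1+q_i)D(i+1)+1$. Therefore

$$D(0)\le\sum_{j=0}^{b-1}\pi_j,\qquad\text{where}\quad\pi_j=\prod_{i<j}(1+q_i)=\binom nk\Big/\binom{n-j}k.$$

Since $\pi_j\le(1-k/n)\pi_{j+1}$, the sum is at most $(n/k)\pi_{b-1}\le5\ell\,\pi_{b-1}$. By (8), $(m-1)b-i\ge m\ell^2$ for all $i<k$. Consequently,

$$
\begin{aligned}
\pi_{b-1}\le\prod_{i=0}^{k-1}\frac{mb-i}{(m-1)b-i}
&=\Big(\frac m{m-1}\Big)^k\prod_{i=0}^{k-1}\Big(1+\frac{i}{m((m-1)b-i)}\Big)\\
&\le\Big(\frac m{m-1}\Big)^k\exp\Big(\sum_{i=0}^{k-1}\frac i{k^2}\Big)\le\sqrt e\,\Big(\frac m{m-1}\Big)^k.
\end{aligned}
$$

As $5\sqrt e<9$, Theorem 1.3 follows.

**The converse in Theorem 1.1.** Given a large $r$, let $\ell=\lfloor\ln r-\ln\ln r-4\rfloor$. Take any integer $m>\ell$ and put $k=\ell m$. Then $(\frac m{m-1})^k\le e^{k/(m-1)}\le e^{\ell+1}$. So the polymatroid above has rank at most

$$9\ell e^{\ell+1}\le9e^{-3}r<r.$$

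Add an integer multiple of $\min\{|S|,1\}$ to make the rank exactly $r$. This leaves the bases unchanged. It also preserves $k^*\ge k$, because $n\ge k$. Finally,

$$m^*<m\le k^*/\ell<k^*/(\ln r-\ln\ln r-5),$$

and $k^*$ is arbitrarily large because $m$ is. This completes the proof of Theorem 1.1.

## 5 Conclusions

Any guarantee of the form $m^*\ge\lfloor k^*/L(r)\rfloor$ needs $L(r)\ge\ln r-\ln\ln r-O(1)$, and this value can be attained efficiently. This is a statement about the bound $k^*$. It does not determine the second-order term in the hardness of approximating $m^*$. We have made no attempt to optimize the constants.

Two gaps remain in the estimate of $R(k,m)$. For $3\le m<\ln\ln3\ell$, the factor $(\ln3\ell)^\theta$ comes only from the repair step, and we expect that it can be removed. For $m=2$, our change of measure is unavailable because one class determines the other. Here we know only that $R(k,2)/2^k$ lies between $\frac14\sqrt{k/\ln k}$ and $\frac92k$. Proving that the upper bound has the right order would also show that a non-2-colorable $k$-uniform hypergraph has $\Omega(k2^k)$ edges, the order suggested by Erdős and Lovász [9].

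Finally, we do not know whether coverage functions can match Theorem 1.3. For them, Cherkashin's upper bound on $p(k,m)$ [5] is larger by a factor of order $k\ln m$.
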